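# Exact Calibration and Servo-Error Margins of Passivity-Based Adaptive Visual Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's passivity-based adaptive visual tracking scheme does not need an invertible depth estimate, but its analysis still supposes that the estimated Jacobian keeps full rank. We determine exactly how much prior calibration this requires. We consider one feature point, known robot kinematics, a fully adapted pinhole camera, a bounded nonsingular workspace with convex image, and zero initial tracking error. For every spatial manipulator, all gains, and every invertible initial camera estimate, we compute the infimal servo-error energy that allows some desired trajectory to make the joint velocity infinite in finite time. It is finite even under perfect calibration. It is zero outside an explicit circular cone of initial estimates, and an error in the depth offset alone can leave this cone. The desired velocity, servo error and tracking error can all stay arbitrarily small until the escape. For two-joint planar manipulators with varying depth, the same cone is sharp with no servo error at all, apart from degenerate initial estimates.

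## I. Introduction

Adaptive Jacobian control lets a robot follow an image trajectory without an accurate camera model [2], [3]. When the depth varies, the estimated depth and the estimated Jacobian are usually both required to stay nonsingular (see, e.g., [4]). Wang [1] removed the first requirement by means of a depth-related passivity property, with the aim of needing neither parameter projection nor prior depth information. His kinematic scheme also has a separation property: the joint servo loop only has to deliver a bounded, square-integrable velocity error.

The second requirement remains as a proviso in the proof of [1, Theorem 1]. Elsewhere it is assumed or enforced by projection [4], [5], and estimated Jacobians are still inverted without projection in recent designs [6]. Other work modifies the estimate [7] or the inversion [8] near a singularity. For the unmodified scheme, a Lyapunov sublevel set gives a sufficient condition for avoiding singularities. One might expect that condition to be very conservative, since the singular $2\times n$ matrices have codimension $n-1$ and the reference has only two components.

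The closest negative results concern drift and bursting. Small persistent perturbations can destabilize adaptive loops [9], [10], and Tsakalis [11] obtained worst-case lower bounds from a general bursting scenario. Recently Ho [12] found an exact minimax value for a scalar discrete-time plant with known input gain. These works do not give a finite-energy threshold for an estimated input matrix to become singular, and we know of no exact threshold for an adaptive Jacobian controller.

Here we show that the scheme of [1] conserves a norm of its parameter estimate, and that this law and the Lyapunov inequality are the only restrictions on where the estimate can go. Under the assumptions of Section II, with zero initial tracking error, we prove the following.

1. For spatial manipulators, we find the exact servo-error energy needed to move between any two invertible camera estimates of equal norm (Theorem 1).
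2. For spatial manipulators and an invertible initial estimate $\hat a_0$, the infimal energy that causes finite escape is
$$\mathcal E^*=4\alpha\,\|a\|\,\|\hat a_0\|\,(\cos\theta_0-\cos\theta_*)_+ \tag{1}$$
(Theorem 2). Here $\alpha$ is the feedback gain and $a$ is the true camera parameter. The angles $\theta_0$ and $\theta_*$ are measured from $a$ to $\hat a_0$ and to the nearest singular camera.
3. For planar manipulators with varying depth and a nondegenerate initial estimate, a desired trajectory alone causes escape whenever $\theta_*<\theta_0<\pi$ (Theorem 3). This applies to both torque-level controllers of [1].

The main contribution is thus the construction that attains the Lyapunov bound for every admissible manipulator, camera and gain. It shows that the rank proviso of [1] contains a prior condition on the depth, and it quantifies that condition. The conditional convergence result of [1] is not contradicted, and controllers with projection are not covered.

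The energy in Theorem 1 is a required supply in the sense of Willems [13]. The proofs borrow the slow-adaptation viewpoint [14], the area rule for small input loops [15], and Coron's return method [16].

## II. Kinematics and Dynamics

### A. Kinematics

Let $q\in\mathbb R^n$ be the joint position, $r(q)$ the known position of the feature point, and $G=\partial r/\partial q$. A fixed pinhole camera determines the image position $x\in\mathbb R^2$ and the depth $z$ through
$$z\begin{bmatrix}x\\1\end{bmatrix}=Dr+b .$$
We treat two cases.

- *Spatial case:* $n\ge3$, $r\in\mathbb R^3$, $\operatorname{rank}G=3$, and $D\in\mathbb R^{3\times3}$ is invertible.
- *Planar case:* $n=2$, $r\in\mathbb R^2$ gives affine coordinates in the plane of motion, and $G$ is invertible. Here $D\in\mathbb R^{3\times 2}$, the matrix $[D,b]$ is invertible, and the third row of $D$ is nonzero. Thus the plane misses the camera center and is not parallel to the image plane.

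The workspace $\mathcal Q\subset\mathbb R^n$ is bounded, open and connected. We assume that $r$ is smooth near $\overline{\mathcal Q}$, that the rank condition on $G$ and $z>0$ hold on $\overline{\mathcal Q}$, and that $X=x(\mathcal Q)$ is convex.

The unknown parameter is $a=(D,b_3)$, of dimension 10 or 7. For a parameter vector $h=(D_h,\beta_h)$, let $\bar D_h$ consist of the first two rows of $D_h$, and let $d_h^T$ be the third. The *depth block* of $h$ is $h_z=(d_h,\beta_h)$. Put
$$B(x)=[I_2,\,-x],\qquad N_h(x)=B(x)D_h,\qquad z_h(q)=d_h^Tr+\beta_h .$$
Then $z=z_a$ and $z\dot x=N_a(x)G\dot q$ [3]. The singular cameras form the closed cone
$$\mathcal S=\{h:\operatorname{rank}N_h(x)<2\text{ for some }x\in\overline X\},$$
which does not contain $a$. Hats denote evaluation at the estimate $\hat a$. For a $2\times2$ matrix we write $\operatorname{sk}A=A_{12}-A_{21}$, and we write $t_+=\max(t,0)$.

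### B. Dynamics

The servo loop receives a velocity command $\dot q_r$ and produces $\dot q=\dot q_r+s$. In the kinematic scheme [1, Remark 2], the servo error $s$ may be any signal in $\mathcal L_2\cap\mathcal L_\infty$.

The two torque-level controllers of [1] close this loop by laws of Slotine–Li type [17]:
$$\tau=-Ks+Y_d\hat a_d,\qquad \dot{\hat a}_d=-\Gamma_dY_d^Ts .$$
Here $Y_d$ is the dynamic regressor, $\hat a_d$ estimates the dynamic parameter $a_d$, and $K\ge0$ is either constant or of transpose Jacobian form. With the inertia matrix $\mathcal M$, the function $s^T\mathcal Ms+(\hat a_d-a_d)^T\Gamma_d^{-1}(\hat a_d-a_d)$ is nonincreasing. The camera adaptation laws of the two controllers differ only in using $\dot q_r$ or $\dot q$. This gives the following fact.

*Property 1:* If $s(0)=0$ and $\hat a_d(0)=a_d$, both torque-level controllers reduce to the kinematic scheme with $s\equiv0$.

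## III. Margins of the Adaptive Control

### A. Passivity and a Conservation Law

For a desired trajectory $x_d$ and a gain $\alpha>0$, let
$$e=x-x_d,\quad \bar x=x-\tfrac12e,\quad v=\dot x_d-\alpha e,\quad J=N_a(\bar x)G,\quad \hat J=N_{\hat a}(\bar x)G .$$
Let $\Gamma=\operatorname{diag}(\Gamma_z^\perp,\Gamma_z)$, where the symmetric positive definite blocks are the adaptation gains of $\bar D$ and $a_z$. Norms, angles and orthogonality of parameters refer to $\langle h,k\rangle=h^T\Gamma^{-1}k$. The kinematic scheme of [1] is
$$\dot q=\hat z\hat J^+v+s,\qquad \langle\dot{\hat a},h\rangle=e^TM_hv\quad\text{for all }h, \tag{2}$$
where $\hat J^+=\hat J^T(\hat J\hat J^T)^{-1}$ and
$$M_h=\hat zN_h(\bar x)G\hat J^+-z_hI_2 .$$
Since $J\dot q=z\dot x+\frac12\dot ze$, the tracking error obeys
$$z\dot e+\tfrac12\dot ze=-\alpha ze+M_av+Js . \tag{3}$$

We measure the servo error by the *energy*
$$\mathcal E=\int\Big(\frac{|Js|^2}{z}+|(I_n-J^+J)s|^2\Big)dt .$$
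The first term is the one used in [1]. The second makes $\mathcal E$ equivalent to $\int|s|^2dt$, and all our results remain true if it is omitted.

Throughout, $q(0)=q_0\in\mathcal Q$, $e(0)=0$ and $\hat a(0)=\hat a_0\ne0$. Write $\ell(h)=\langle a,h\rangle$.

*Proposition 1:* The estimate stays on the sphere $\Sigma=\{h:\|h\|=\|\hat a_0\|\}$, and
$$\ell(\hat a(t))\ge\ell(\hat a_0)-\mathcal E/(4\alpha). \tag{4}$$

*Proof:* We have $M_{\hat a}=0$, so $\langle\dot{\hat a},\hat a\rangle=0$. By (2) and (3), the function $V=\frac12z|e|^2-\ell(\hat a)$ satisfies
$$\dot V=-\alpha z|e|^2+e^TJs\le|Js|^2/(4\alpha z). \tag{5}$$
Integration gives (4). ∎

On $\Sigma$, the function $V$ is the storage function of [1] up to a constant. The conservation law reflects the scale invariance of the command, as in weight normalization [18].

Let $\theta_0$ be the angle between $a$ and $\hat a_0$, and define $\theta_*$ by
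$$\ell_*:=\max_{\mathcal S\cap\Sigma}\ell=\|a\|\|\hat a_0\|\cos\theta_* .$$
Then (1) reads $\mathcal E^*=4\alpha(\ell(\hat a_0)-\ell_*)_+$. The cone $\mathcal S$ is the union of the subspaces $\{h:\eta^TN_h(x)=0\}$ over $x\in\overline X$ and $|\eta|=1$. These span the parameter space, so $0<\theta_*<\pi/2$.

### B. Steering the Estimate

We regard (2), with $\dot x_d=v+\alpha e$, as a control system with state $(q,e,\hat a)$, $\hat a\in\Sigma$, and inputs $(v,s)$. Each solution defines signals $x_d(t)$ and $s(t)$ that reproduce it in the original closed loop.

Fix a tolerance $\varepsilon>0$. A state is *regular* if $q\in\mathcal Q$, $x_d\in X$, $|e|<\varepsilon$ and $\operatorname{rank}\hat J=2$. It is a *rest state* if $e=0$. A solution *escapes* if it is regular on $[0,T)$ for some finite $T$ and $|\dot q|\to\infty$ as $t\to T$.

A *maneuver* is a solution through regular states on a compact interval, with smooth inputs that vanish near both ends. We require $|v|,|s|<\varepsilon$ in the spatial case and $s\equiv0$ in the planar case. Maneuvers can be concatenated, and their inputs still give maneuvers from nearby initial states. *Waiting* means $v=s=0$. It freezes $q$ and $\hat a$ while $e$ decays.

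We use four standard results.

- *Nagumo's theorem* [19]. A closed subset $\mathcal K$ of a manifold is forward invariant under a locally Lipschitz vector field that lies in the contingent cone at each $p\in\mathcal K$. This is the closed cone of limits of $(p_j-p)/t_j$ with $p_j\in\mathcal K$ and $t_j\downarrow0$.
- *The linear test* [16, Ch. 3]. If the linearization along a solution is controllable, small smooth compactly supported changes of the input join every state near its start to every state near its end.
- *Chow's theorem* [16, Ch. 3]. If some vector fields and their brackets span every tangent space of a connected manifold, their forward and backward trajectories join any two points.
- *The stable manifold theorem* [20]. If the linearization of a smooth field at an equilibrium has an eigenvalue with negative real part, some nonconstant orbit converges to that equilibrium exponentially.

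Consider inputs $(\sigma v_1,\sigma s_1)$ applied at a regular rest state, with $\sigma\downarrow0$. They change $(q,e)$ by $O(\sigma)$ and $\hat a$ by $\sigma^2\Phi+O(\sigma^3)$, and use energy $\sigma^2c+O(\sigma^3)$. By (2) and (3), with coefficients frozen at the rest state,
$$z\dot e_1=-\alpha ze_1+M_av_1+Js_1,\quad e_1(0)=0,\qquad \langle\Phi,h\rangle=\int e_1^TM_hv_1\,dt . \tag{6}$$
These expansions depend smoothly on the rest state. We call $\Phi$ *available at price* $c$ if $(\Phi,c)$ is a limit of pairs obtained in this way. Available pairs can be multiplied by positive constants. Define $F_q=F_q(\hat a)$ by
$$\langle F_q,h\rangle=\operatorname{sk}(M_a^TM_h)\big|_{e=0}.$$
This vector is orthogonal to $a$ and to $\hat a$.

*Proposition 2:* At a regular rest state, every real multiple of $F_q$ is available with $s\equiv0$. If $M_a\ne0$, some $\Phi^+$ with $\ell(\Phi^+)=1$ is available with $s\equiv0$. In the spatial case, some $\Phi^-$ with $\ell(\Phi^-)=-1$ is then also available at price $4\alpha$.

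*Proof:* Let $\gamma:(0,1)\to\mathbb R^2$ be smooth with compact support. Take $s_1=0$ and $v_1=\frac{d}{dt}\gamma(t/T)$. Then $ze_1=M_a\gamma(t/T)+O(T)$, and as $T\to0$,
$$\langle\Phi,h\rangle\to\frac1z\oint\gamma^TM_a^TM_h\,d\gamma=\frac1z\langle F_q,h\rangle\oint\gamma_1\,d\gamma_2 .$$
The last integral can be any real number.

Next choose $\nu$ with $\eta=M_a\nu\ne0$, and a scalar bump function $\phi$. The inputs
$$v_1=z(\dot\phi\pm\alpha\phi)\nu,\qquad s_1=(1\mp1)\alpha z\phi J^+\eta$$
give $e_1=\phi\eta$ in (6). Hence $\ell(\Phi)=\pm\alpha z|\eta|^2\int\phi^2$. The price is zero for the upper sign and $4\alpha^2z|\eta|^2\int\phi^2$ for the lower sign. ∎

### C. Escape at a Singular Estimate

In the spatial case, call $h$ *simple* if $\det D_h=0$, $\operatorname{rank}\bar D_h=2$ and $h_z\ne0$. The other zeros of the determinant have codimension at least two in $\Sigma$.

A *singular pair* is a point $(q,h)\in\mathcal Q\times\Sigma$ with $\eta^TN_h(x(q))=0$ for some unit vector $\eta$. Let $\eta_\perp$ be a unit normal to $\eta$. For fixed $(q,\eta)$, this equation defines a linear space with free coordinates $d_h$, $\beta_h$ and $m^T=\eta_\perp^TN_h(x)$. Let $\tilde J$ have rows $-d_h^TG$ and $m^TG$. We call the pair *generic* if, at $e=0$,
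$$z_h\ne0,\qquad\operatorname{rank}\tilde J=2,\qquad\chi:=\eta^TJ\tilde J^+(1,0)^T\ne0, \tag{7}$$
and, in the spatial case, $h$ is simple.

Conditions (7) exclude a proper algebraic subset of each of these linear spaces, since $d_h=N_a^T\eta$ gives $\chi=-1$. In the spatial case, (7) and $\eta^Tx\ne0$ imply that $h$ is simple. Generic pairs are therefore dense among singular pairs. In the planar case, the nongeneric singular pairs have codimension at least two in $\mathcal Q\times\Sigma$.

*Proposition 3:* Let $(q_*,a_*)$ be a generic singular pair, and let $p_*=(q_*,0,a_*)$. There are arbitrarily small $\nu\in\mathbb R^2$ such that, under $s=0$ and $\dot x_d=\nu$, some solution escapes while its state tends to $p_*$. In the planar case, every regular state close enough to $p_*$ escapes without leaving a prescribed neighborhood of $p_*$.

*Proof:* Use coordinates $(q,x_d,\hat a)$, and multiply the closed-loop field by $\Delta=\det(\hat J\hat J^T)$. The matrix $\Delta\hat J^+=\hat J^T\operatorname{adj}(\hat J\hat J^T)$ is smooth and vanishes where $\Delta=0$. We thus obtain a smooth field $f$ that vanishes at every singular state.

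The $x_d$- and $\hat a$-components of $f$ vanish to second order at $p_*$, because $\Delta\ge0$ and $e=0$ at $p_*$. The trace of its linearization can therefore be computed on the slice $x_d=x(q_*)$, $\hat a=a_*$. There, with $\rho=\frac12\eta^Te$,
$$\hat J=[\eta,\eta_\perp]\operatorname{diag}(\rho,1)\tilde J(q),\qquad\Delta=\rho^2\tilde\Delta,$$
where $\tilde J(q)$ smoothly extends $\tilde J$ and $\tilde\Delta=\det(\tilde J\tilde J^T)>0$. The $q$-component of $f$ equals
$$\rho\,\hat z\tilde\Delta\,(\eta^Tv)\,\tilde J^+(1,0)^T+O(\rho^2).$$
Since $\partial\rho/\partial q=\eta^TJ/(2z)$ at $q_*$, the trace is
$$\lambda=\hat z\tilde\Delta\chi\,\eta^T\nu/(2z).$$

Choose a small $\nu$ with $\lambda<0$. Some nonconstant orbit of $f$ then tends to $p_*$ exponentially. It contains no singular state, since these are equilibria. Its physical duration is the integral of $\Delta$, which is finite. Along it, $\eta^T\hat J\to0$, whereas $\eta^T\hat J\dot q=\hat z\eta^Tv$ has a nonzero limit. Hence $|\dot q|\to\infty$.

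In the planar case $\Delta=(\det\hat J)^2$. Multiplication by $\det\hat J$ already makes the field smooth, with only its $q$-component nonzero at $p_*$. Thus $\dot\Delta$ extends continuously to $p_*$, and the slice formulas give the value $2\lambda<0$.

The state has speed $O(\Delta^{-1/2})$. From a nearby regular state it therefore reaches $\Delta=0$ in finite time, after traveling a distance $O(\Delta(0)^{1/2})$. The left null vector of $\hat J$ at the limit is close to $\eta$, so $|\dot q|\to\infty$ as before. ∎

### D. Spatial Manipulators

Call a maneuver *idle* if $v\equiv0$. Then $\hat a$ is constant and
$$\dot q=s,\qquad\dot x_d=\alpha(x(q)-x_d).$$
These equations do not involve $\hat a$. Their linearization along any solution with $s=0$ is controllable, because $\partial x/\partial q$ has rank two. We draw three consequences.

- **(I1)** Any two pairs $(q',e')$ near $(q,0)$ are joined by an idle motion that stays near $(q,0)$ and has small energy.
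- **(I2)** Every regular state is reached by idle maneuvers of arbitrarily small energy from an open set of arbitrarily near pairs $(q',e')$.
- **(I3)** From a regular state with invertible $\hat D$, every rest state with the same estimate is reached with arbitrarily small energy.

For (I3), note that $\hat J$ has rank two everywhere. First wait, then traverse a path in $\mathcal Q$ in a long time $T$, with energy $O(1/T)$. Wait again, and finish with (I1).

The next proposition shows that the free directions $F_q$ fill the level sets of $\ell$ at almost every estimate, whatever the geometry of the manipulator.

*Proposition 4:* There is a nonzero homogeneous polynomial $P$ such that the vectors $F_q(\hat a)$, $q\in\mathcal Q$, span the eight-dimensional space $\{a,\hat a\}^\perp$ whenever $P(\hat a)\det\hat D\ne0$.

*Proof:* Each $F_q$ is rational and homogeneous in $\hat a$. It suffices to find one $\hat a$ with invertible $\hat D$ at which eight of them are independent. We can then take for $P$ the numerator of a nonzero minor.

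Let $x_0=x(q_0)$, and choose a smooth local section $q(\xi)$ with $x(q(\xi))=x_0+\xi$. Put
$$U=\begin{bmatrix}I_2&-x_0\\0&1\end{bmatrix},\quad C_h=UD_h(UD)^{-1},\quad\tilde G=UDG,\quad W(\xi)=\tilde G\tilde G^T .$$
Then $N_hG=B(\xi)C_h\tilde G$ and $C_a=I_3$.

Fix $\hat D$, put $A=C_{\hat a}^{-1}$, and let $\hat\beta\to\infty$. We get $M_h/\hat\beta\to B(\xi)C_h\tilde G\hat J^+$. The columns of $\tilde G\hat J^+$ span the plane with normal $W^{-1}A(\xi,1)$. By the Binet–Cauchy identity, $\langle F_q,h\rangle/\hat\beta^2$ therefore tends, up to a nonzero factor independent of $h$, to
$$w_C(\xi)^TW(\xi)^{-1}A\begin{bmatrix}\xi\\1\end{bmatrix},\qquad w_C=\sum_{i=1}^2B_i\times C^TB_i, \tag{8}$$
where $C=C_h$ and the $B_i^T$ are the rows of $B(\xi)$.

Restrict $C$ to the eight-dimensional space $C_{33}=0$. Direct computation gives
$$w_C(\xi)=\begin{bmatrix}S(|\xi|^2c-\Lambda^T\xi-k)\\ \operatorname{sk}\Lambda+\xi^TSc\end{bmatrix}\quad\text{for}\quad C=\begin{bmatrix}\Lambda&k\\c^T&0\end{bmatrix},\quad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
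We claim that, for some $A$, the vanishing of (8) for all $\xi$ in the domain of the section forces $C=0$. This property is open in $A$, so $A$ can then be chosen invertible, and a large $\hat\beta$ completes the proof.

Suppose the claim is false. For $A_\sigma=W(0)\operatorname{diag}(S,\sigma)$, choose $C_\sigma$ of unit norm for which (8) vanishes identically. Pass to a limit $C\neq0$ along a sequence $\sigma\downarrow0$.

Setting $\xi=\sigma\xi'$ and dividing by $\sigma$ gives $w_C(0)\cdot(S\xi',1)=0$ for all $\xi'$. Hence $k=0$ and $\Lambda$ is symmetric. Keeping $\xi$ fixed instead gives
$$w_C(\xi)^T\big(I_3+O(|\xi|)\big)\begin{bmatrix}S\xi\\0\end{bmatrix}=0 .$$
The quadratic term is $-\xi^T\Lambda\xi$, so $\Lambda=0$. On the line $\xi=tc$, the left side is now $t^3|c|^4+O(t^4)$, so $c=0$. This contradicts $C\ne0$. ∎

We must also be able to pass through the exceptional estimates.

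*Proposition 5:*

1. If $\hat D$ is invertible and $\delta>0$, any two states close enough to the rest state $(q,0,\hat a)$ are joined by a maneuver with energy below $\delta$.
2. If $\hat a$ is simple, every nonempty open set of pairs $(q,e)$ contains one at which $\hat J$ has rank two and some $v$ gives $\frac d{dt}\det\hat D\ne0$.

*Proof:* In both cases, $\hat z\ne0$ and $\operatorname{rank}\hat J=2$ on an open dense set of pairs. Suppose that $e^TM_h=0$ on a nonempty open subset of it. Put
$$C=\hat zD_h-z_h\hat D,\qquad L=\hat DGG^TC^T,\qquad y(e)=B(\bar x)^Te=\begin{bmatrix}e\\ \frac12|e|^2-e^Tx\end{bmatrix}.$$
Since $M_h=B(\bar x)CG\hat J^+$, we have $B(\bar x)Ly(e)=0$. For fixed $q$, this is the polynomial identity
$$Ly(e)=\psi(e)\begin{bmatrix}x-e/2\\1\end{bmatrix},$$
where $\psi$ is the last entry of the left side.

Each entry on the left is a linear form plus a multiple of $|e|^2$. The cubic terms show that $\psi$ is linear. The quadratic terms then show that $\psi=0$, because $|e|^2$ has no real linear factor. The vectors $y(e)$ span $\mathbb R^3$, so $L=0$.

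1) If $\hat D$ is invertible, $L=0$ gives $C=0$, and hence $h\in\mathbb R\hat a$. So there are finitely many pairs, arbitrarily near $(q,0)$, at which the maps $h\mapsto e^TM_h$ have common kernel $\mathbb R\hat a$. By (I1), an idle loop of small energy starts at $(q,0)$, visits these pairs, and returns to rest at $(q,0)$.

Along this loop, the variations satisfy $\langle\delta\dot{\hat a},h\rangle=e^TM_h\,\delta v$. Thus $\delta v$ can produce any final $\delta\hat a\in\hat a^\perp$. During a last interval of rest, $\delta s$ can produce any final $(\delta q,\delta e)$ without changing $\delta\hat a$. The linear test applies.

2) If $\hat a$ is simple, $L=0$ gives $\operatorname{rank}(D_h-\mu\hat D)\le1$, where $\mu=z_h/\hat z$. Some $2\times2$ minor of this matrix has degree two in $\mu$. Hence $\mu$ takes at most two values and is locally constant in $q$. It follows that $h_z\in\mathbb R\hat a_z$.

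Now take $h=\Gamma\nabla\det\hat D$, so that $\frac d{dt}\det\hat D=e^TM_hv$. Then $h_z=\Gamma_z(k,0)$, where $k\ne0$ is the cross product of the first two rows of $\hat D$. Also $h_z^T\Gamma_z^{-1}\hat a_z=\det\hat D=0$. So $h_z\notin\mathbb R\hat a_z$, and $e^TM_h$ cannot vanish on an open set. ∎

These facts show that Proposition 1 is exact.

*Theorem 1:* In the spatial case, let $\hat a_0,\hat a_1\in\Sigma$ have invertible matrices $\hat D_0,\hat D_1$, and let $q_1\in\mathcal Q$. For every tolerance $\varepsilon>0$, the infimum of the energy over maneuvers from $(q_0,0,\hat a_0)$ to $(q_1,0,\hat a_1)$ is
$$4\alpha\,\langle a,\hat a_0-\hat a_1\rangle_+ .$$

*Proof:* The lower bound is (4). On $\mathcal I=\{\hat a\in\Sigma:\det\hat D\ne0\}$, let $u(\hat a)\in[0,\infty]$ be the infimal energy needed to reach a rest state with estimate $\hat a$. By (I3), the final joint position does not matter. By Proposition 5, $u$ is continuous, so its epigraph is closed in $\mathcal I\times\mathbb R$.

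First let $\hat a\in\mathcal I$ satisfy $P(\hat a)\ne0$. Some $F_q$ is nonzero, so $M_a\ne0$ at that $q$. By Propositions 2 and 4, every tangent vector to $\Sigma$ can be written as
$$\Phi=|\ell(\Phi)|\,\Phi^\pm+\textstyle\sum_jc_jF_{q_j},$$
where the sign is that of $\ell(\Phi)$. Perform the corresponding maneuvers in turn, connecting them by (I3). Their increments add up to order $\sigma^2$. Hence $(\Phi,4\alpha(-\ell(\Phi))_+)$ is contingent to the epigraph at each of its points above $\hat a$.

Apply Nagumo's theorem with $\Phi$ a rotation field of $\Sigma$. Along any great-circle arc $\zeta(t)$ on which $P\det\hat D\ne0$, we obtain
$$u(\zeta(t_1))\le u(\zeta(t_0))+4\alpha\int_{t_0}^{t_1}\big(-\ell(\dot\zeta)\big)_+dt . \tag{9}$$
By continuity, (9) also holds on polygons of such arcs in $\mathcal I$ that contain finitely many zeros of $P$.

Next let $a^\circ\in\Sigma$ be simple. Near $a^\circ$, the set $\det\hat D=0$ is a smooth hypersurface of $\Sigma$. Two nearby points on the same side are joined by a short polygon of the kind just described, so passing between them takes little energy.

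To change sides, choose $q$ for which $(q,0,a^\circ)$ is regular, and choose a nearby pair $(q',e')$ as in part 2 of Proposition 5. Integrate a short pulse of $v$, with $s=0$, forward and backward from $(q',e',a^\circ)$. The resulting maneuver crosses the hypersurface, in a direction set by the sign of the pulse. By (I1), its ends are connected to rest states with small energy. Thus for each $\delta>0$ we have $u(h)\le u(h')+\delta$ for all $h,h'\in\mathcal I$ near $a^\circ$. So (9) remains valid across finitely many simple points.

Finally, join $\hat a_0$ to $\hat a_1$ by a piecewise smooth path on which $\ell$ is monotone. Approximate it by a polygon whose intermediate vertices are in general position. This polygon contains finitely many zeros of $P\det\hat D$ and avoids the nonsimple zeros of the determinant. The total decrease of $\ell$ along it is arbitrarily close to $(\ell(\hat a_0)-\ell(\hat a_1))_+$. Since $u(\hat a_0)=0$, (9) gives the upper bound. ∎

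We can now identify the margin against escape.

*Theorem 2:* Consider the spatial case with $e(0)=0$ and $\hat D_0$ invertible, and let $\mathcal E^*$ be given by (1).

1. Suppose that $\dot x_d$ and $s$ are bounded and that $\mathcal E<\mathcal E^*$. As long as $q\in\mathcal Q$ and $x_d\in X$, the matrix $\hat J$ has rank two uniformly and $\dot q$ is bounded. If these inclusions hold for all time, then $e\to0$.
2. For every $\varepsilon>0$, there are smooth signals $x_d$ and $s$, with $\dot x_d$ and $s$ compactly supported, for which the solution escapes, although $\mathcal E<\mathcal E^*+\varepsilon$ and $|e|,|\dot x_d|,|s|<\varepsilon$ up to the escape time.

*Proof:* 1) By (4), the estimate stays in a compact subset of $\Sigma$ on which $\ell>\ell_*$. This set is disjoint from $\mathcal S$, and $\bar x\in X$ by convexity. So $\hat J^+$, $\dot q$ and $\dot e$ are bounded. As in [1], (5) gives $\dot V\le-\frac\alpha2z|e|^2+|Js|^2/(2\alpha z)$. Hence $e\in\mathcal L_2$, and $e\to0$.

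2) Choose a generic singular pair $(q_*,a_*)$ with $\ell(a_*)$ close to $\ell_*$, and take the escaping solution of Proposition 3 with $\nu$ small. From a point on it near $p_*$, integrate backward for a very short time while a smooth cutoff brings $v$ to zero. This gives a regular state near $p_*$ from which a smooth, initially zero input causes escape with $s=0$.

If $\det\hat D=0$ at this state, its estimate is simple. In that event go farther backward, first by (I2) and then by a short pulse from part 2 of Proposition 5. In either event we obtain a state $(q_1,e_1,\hat a_1)$, arbitrarily near $p_*$ and with $\hat D_1$ invertible, from which escape takes arbitrarily small energy.

Theorem 1 leads from the initial state to $(q_*,0,\hat a_1)$ with energy arbitrarily close to $\mathcal E^*$. Then (I1) leads to $(q_1,e_1,\hat a_1)$ with small energy. Since $|\dot x_d|\le|v|+\alpha|e|$, running the construction with a smaller tolerance gives the stated bounds. After the escape time, keep $s=0$ and bring $x_d$ smoothly to rest in $X$. ∎

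*Remark 1:* The margin $\mathcal E^*$ is finite even for $\hat a_0=a$. Hence no initial calibration makes $s\in\mathcal L_2\cap\mathcal L_\infty$ sufficient by itself. The margin is positive exactly in the cone $\theta_0<\theta_*$, which does not change when $\alpha$ is increased or $\Gamma$ is scaled. This cone contains no line. So for any fixed gains, some estimate that is wrong only in the depth offset $b_3$ has margin zero.

### E. Planar Manipulators Without Servo Error

In the planar case the same cone is sharp for $s\equiv0$. The desired velocity is now bounded but need not be small.

*Theorem 3:* Consider the planar case with $s\equiv0$ and $e(0)=0$. Suppose that $\hat J(0)$ is invertible and that the depth block of $\hat a_0$ is nonzero.

1. If $\theta_0<\theta_*$, the conclusions in part 1 of Theorem 2 hold for every $x_d$ with bounded velocity.
2. If $\theta_*<\theta_0<\pi$, then for every $\varepsilon>0$ some smooth, eventually constant $x_d$ causes escape, with $|e|<\varepsilon$ up to the escape time.

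By Property 1, both statements apply to the two torque-level controllers of [1] when $s(0)=0$ and $\hat a_d(0)=a_d$.

*Proof:* Part 1 is proved as before. For part 2, let $\mathcal U$ be the open set of nonsingular pairs $(q,\hat a)\in\mathcal Q\times\Sigma$ with $\hat a_z\ne0$ and $\hat a\notin\mathbb Ra$. Let $\mathcal K\subset\mathcal U$ consist of the pairs whose rest states are limits of states reachable by maneuvers. It is closed in $\mathcal U$ and contains $(q_0,\hat a_0)$. By continuous dependence and waiting, a maneuver that stays near its starting point in $\mathcal K$ ends at a pair in $\mathcal K$.

*Step 1: Moving the robot.* We show that every direction $(\delta q,0)$ is contingent to $\mathcal K$. If $\hat z\ne0$, the input $\sigma v_1$ changes $q$ by $\sigma\hat z\hat J^{-1}\int v_1dt+O(\sigma^2)$ and $\hat a$ by $O(\sigma^2)$, which suffices.

If $\hat z=0$, take $v=\sigma\frac d{dt}\gamma(t/\sigma^2)$ with $\gamma$ as in Proposition 2. In the time $t'=t/\sigma^2\in[0,1]$,
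$$dq=\sigma\hat z\hat J^{-1}d\gamma,\qquad dx_d=\sigma\,d\gamma+\alpha\sigma^2e\,dt',\qquad\langle d\hat a,h\rangle=e^T(N_hG\,dq-\sigma z_h\,d\gamma).$$
These equations give, in turn, $e,\hat z=O(\sigma)$, then $\hat z=O(\sigma^2)$, and then $e=-\sigma\gamma+O(\sigma^3)$. The increment $\delta\hat a$ therefore satisfies
$$\langle\delta\hat a,h\rangle=\tfrac12\sigma^2|\gamma|^2z_h+O(\sigma^4),\qquad\hat z=\tfrac12c\,\sigma^2|\gamma|^2+O(\sigma^3),$$
where $c>0$ is the squared norm of the functional $h\mapsto z_h(q)$. At the end of the loop,
$$\delta\hat a=O(\sigma^4),\qquad\delta q=\tfrac12c\,\sigma^3\hat J^{-1}\oint|\gamma|^2d\gamma+O(\sigma^4).$$
The integral is nonzero for a circle through the origin, and it rotates with that circle. This proves the claim.

By Nagumo's theorem, $\mathcal K$ is locally the product of a ball in $\mathcal Q$ and a relatively closed set $\mathcal K_0$ of estimates.

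*Step 2: The free motions are rotations.* Let $\varphi_h=\bar D_hr-z_hx$, viewed as a function of $r$. Its derivative is $m_h=N_h-z_hN_a/z$, and $m_a=0$. Define a skew-adjoint operator $\Omega_q$, with $\Omega_qa=0$, by
$$\langle\Omega_qk,h\rangle=\operatorname{sk}(m_k^Tm_h).$$
At a rest state,
$$M_aN_{\hat a}=-z\,m_{\hat a},\qquad M_hN_{\hat a}=\hat z\,m_h-z_h\,m_{\hat a}.$$
Using $\operatorname{sk}(N^TAN)=\det N\operatorname{sk}A$, we find
$$(\det N_{\hat a})\,F_q=-z\hat z\,\Omega_q\hat a .$$
Since $\hat a_z\neq0$, we have $\hat z\ne0$ for a dense set of $q$. Proposition 2 and Nagumo's theorem now show that $\mathcal K_0$ is locally invariant under the linear fields $\pm\Omega_q\hat a$, for every $q$ in the ball.

*Step 3: These rotations are transitive.* The function $1/z$ is affine in $x$ and nonconstant. After a similarity of the image, $1/z=x_1$. Take $r_1=z$ and $r_2=zx_2$ as affine coordinates on the plane of motion. These changes multiply $\operatorname{sk}(m_k^Tm_h)$ by a nonzero constant. Modulo constants, the functions $\varphi_h$ are then exactly
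$$Ar+\frac{\kappa+\lambda r_2}{r_1}\begin{bmatrix}1\\r_2\end{bmatrix},\qquad A\in\mathbb R^{2\times2},\quad\kappa,\lambda\in\mathbb R,$$
and $(A,\kappa,\lambda)$ are linear coordinates on the six-dimensional space $a^\perp$. For $k=(0,0,1)$ and $h=(A,\kappa,0)$,
$$\operatorname{sk}(m_k^Tm_h)=\frac{\kappa(1+r_2^2)}{r_1^3}-\frac{A_{12}r_2+A_{22}r_2^2}{r_1^2}-\frac{A_{11}+2A_{21}r_2}{r_1}.$$
This vanishes on an open set only if $h=0$. So the vectors $\Omega_qk$, with $q$ in any ball, span five dimensions.

The connected group generated by these $\Omega_q$ therefore has an open orbit on a sphere in $a^\perp$. An open orbit of a group of isometries is also closed, so the action is transitive. Hence the Lie algebra generated by the $\Omega_q$ spans the tangent spaces of every level sphere of $\ell$ in $\Sigma\setminus\mathbb Ra$.

*Step 4: Reaching a singular pair.* Take a small coordinate box in $\Sigma$ with $\ell$ as one coordinate. By Chow's theorem, $\mathcal K_0$ is a union of level slices of this box. At each of its points some $F_q$ is nonzero, so $M_a\ne0$ there, and Proposition 2 gives nearby points of $\mathcal K_0$ with larger $\ell$. Since $\mathcal K_0$ is closed, it contains all slices above any one that it contains. Consequently $\mathcal K$ contains every path in $\mathcal U$ that starts in $\mathcal K$ and has increasing $\ell$.

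Because $\theta_0>\theta_*$, there is a generic singular pair with $\ell>\ell(\hat a_0)$. Join $(q_0,\hat a_0)$ to it by a path with $\dot\ell>0$. The estimate on this path is never a multiple of $a$, since $\theta_0<\pi$. After a small perturbation, the path also avoids $\hat a_z=0$ and the nongeneric singular pairs, which have codimension at least two.

The first singular pair on the path is thus generic, and it lies in the closure of $\mathcal K$. Some maneuver therefore ends arbitrarily near the corresponding rest state. Switch on $v=\nu-\alpha e$ there by a rapid smooth cutoff. Proposition 3 gives escape. ∎

## IV. Numerical Example

Take any spatial manipulator satisfying Section II, for instance a Cartesian robot working in a ball in front of the camera. Let $D=I_3$, $b=(0,0,z_0)^T$ and $\Gamma=\gamma I_{10}$. Suppose that only the depth offset is misjudged, so that $\hat a_0=(I_3,\beta)$. The initial Jacobian estimate is then exact throughout the workspace.

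Each subspace in $\mathcal S$ has the form $\{h:y^TD_h=0\}$ with $y\ne0$, and lies at Euclidean distance one from $a$. Formula (1) becomes
$$\mathcal E^*=\frac{4\alpha}{\gamma}\Big(3+z_0\beta-\sqrt{(2+z_0^2)(3+\beta^2)}\Big)_+ .$$
This is positive exactly when
$$\big|\beta-\tfrac32z_0\big|<\tfrac12\sqrt{3z_0^2+6}.$$

For $z_0=6$, the interval is approximately $3.66<\beta<14.34$. Perfect calibration gives $\mathcal E^*\approx2.01\,\alpha/\gamma$. The guesses $\beta=3$ and $\beta=15$ give $\mathcal E^*=0$ for all $\alpha$ and $\gamma$. As $z_0\to\infty$, the admissible ratios $\beta/z_0$ tend to the interval with endpoints $(3\pm\sqrt3)/2$, or about $0.63$ to $2.37$.

## V. Conclusion

For one feature point, known kinematics and a fully adapted camera, we have found the exact margin of the scheme in [1] against finite escape, starting from zero tracking error in a workspace as in Section II. For spatial manipulators with an invertible initial camera estimate, the margin is (1). For planar manipulators with varying depth and nondegenerate initial estimates, the same cone is sharp without servo error. The escaping trajectories are worst-case constructions, and we make no claim about how often they occur. They show that no sharper analysis of this scheme can enlarge its guarantee in these settings. A larger margin requires a different controller or further restrictions on the inputs.
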